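\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\lmax}{\lambda_{\max}}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Optimal Rates for Multi-arm Generalization in Pretrained Restless Bandit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restless multi-arm bandits (RMABs) model the sharing of a limited budget among many evolving agents. A pretrained RMAB model is a single policy network, fitted on $n$ instances of $N$ arms each and then run on unseen arms. Zhao et al.\ bound its generalization error by $\tilde O(1/\sqrt{nN})$. We find the optimal rate and show how it depends on what training achieves: (i) under their assumptions the error is $O(1/(nN))$, with no logarithm of the sample size, and our bound is minimax optimal in all of its parameters; (ii) their requirement of optimality at a continuum of Lagrange multipliers can be replaced by optimality at one random multiplier per arm, at the cost of one unavoidable logarithm; (iii) if training only matches the Lagrangian value of each instance, the worst-case rate is $1/(n\sqrt N)$ up to logarithms. We also give a guarantee for networks that cannot represent the optimal policy.
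\end{abstract}

\section{Introduction}
In a restless multi-arm bandit, a planner spreads a budget over $N$ Markov decision processes (MDPs), such as the patients of a health program. The standard Lagrangian relaxation charges a multiplier $\lambda$ for each unit of cost, which splits the problem into single-arm MDPs \cite{whittle,hawkins}. Zhao et al.\ \cite{zhao} use this to pretrain one network, PreFeRMAB, whose inputs are an arm's state, its feature vector and $\lambda$. Their main theorem (Proposition 1 there) says that after training on $n$ instances, the network loses $\tilde O(1/\sqrt{nN})$ in Lagrangian value on a new instance. We know of no later improvement. The theorem leaves three questions open.

The first question is whether the rate is right. No lower bound accompanies it, and the dependence on the size of the network is hidden.

The second question concerns the multiplier. The theorem assumes that the network is exactly optimal on each training arm at \emph{every} $\lambda$ in an interval. The training algorithm of \cite{zhao}, however, visits one multiplier per instance.

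The third question is what survives when training is imperfect, or when no network in the class is optimal.

{\bf Summary of results} (see also Table~\ref{tab:rates}):
\begin{itemize}
\item Under the assumptions of \cite{zhao}, the error is at most $\Gamma/(nN)$ for an explicit $\Gamma$ independent of $n$ and $N$. No learning algorithm improves on this by more than a universal factor. Among bounds covering every network that fits the training arms, even the leading constant is optimal.
\item One multiplier per arm, drawn independently across arms, gives error $O(\log(nN)/(nN))$. We determine the whole trade-off for $m$ multipliers per arm and show that adaptive choices cannot improve it. If the arms of an instance share their multiplier, the error can be of order $1/n$ for every $N$.
\item For an arbitrary training procedure, we bound the error by the average training regret plus explicit remainder terms. We also find the rate, up to logarithms, when only Lagrangian values are matched.
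\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
What training achieves & Bound in \cite{zhao} & Worst-case error & Propositions\\
\midrule
Optimal at all multipliers & $\tilde O(1/\sqrt{nN})$ & order $\frac1{nN}$ & \ref{p:main}, \ref{p:lower}\\[3pt]
Optimal at $m$ random multipliers per arm & none & order $\frac1{nN}+\frac{\log(nN)}{mnN}$ & \ref{p:lower}--\ref{p:gridlower}\\[3pt]
Optimal at one multiplier per instance & none & at least order $\frac1n$ & \ref{p:gridlower}\\[3pt]
Optimal Lagrangian value & $\tilde O(1/\sqrt{nN})$ & $\frac1{n\sqrt N}$ up to logs & \ref{p:value}\\
\bottomrule
\end{tabular}
\caption{Generalization error with all other parameters fixed. The earlier bound in the last row is implicit in the proof in \cite{zhao}.}
\label{tab:rates}
\end{table}

\section{Related Work}
{\bf Learning in RMABs.} Killian et al.\ \cite{killian} train a separate $\lambda$-conditioned network for each arm. Zhao et al.\ \cite{zhao}, the closest work to ours, share one network across arms and analyze it through Rademacher complexity over instances. Wu et al.\ \cite{wu} prove sample complexity bounds for weakly coupled MDPs. They assume a simulator for each arm to be controlled, so unseen arms are outside their scope. Le et al.\ \cite{le} learn multipliers across integer programs, and prove a lower bound that decays as the inverse square root of the number of instances.

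{\bf Randomized multipliers.} Sampling a price or a loss weight during training is an existing practice \cite{deeptop,yoto}. Our contribution is to determine what it guarantees on unseen arms.

{\bf Fast rates.} Zero training error is classically known to give fast rates \cite{occam,haussler}. Combined with our reduction \eqref{eq:reduce}, those methods give $O(\log(nN)/(nN))$ in the first row of Table~\ref{tab:rates}. Sharper bounds for realizable regression are known for specially designed predictors \cite{adenali,attias}. Doron-Arad, Mehalel and Mossel \cite{doron} bound the optimal cumulative loss in online realizable regression, for metric-like losses, by a multiple of the integral of the log covering number. The same kind of integral gives our $\Gamma$. Their bound is attained by a suitable online learner, whereas ours holds for every network that fits the data and has a sharp constant.

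{\bf Proof techniques.} Proposition~\ref{p:lower} adapts the rare-points construction of \cite{ehkv} and uses hypotheses with independent errors, in the spirit of \cite{hkst}. Proposition~\ref{p:avg} uses a one-sided form of chaining with brackets \cite{ossiander}; see \cite{balazs} for chaining bounds on excess risk.

\section{Problem Statement}
We use the setting of the generalization theorem of \cite{zhao}. An arm is an MDP with discrete or continuous states and finitely many actions, whose transitions are determined by a feature $z$. Costs satisfy $0\le c(a)\le c_{\max}$, rewards satisfy $|R(s)|\le R_{\max}$, and the discount factor is $\beta<1$. A network with weights $\theta\in\Theta$ maps $(s,\lambda,z)$ to a distribution over actions. Multipliers always range over $[0,\lmax]$. Define
\[
v(s,\theta,\lambda,z)=\bE\Big[\sum_{t\ge0}\beta^t\big(R(s^t)-\lambda c(a^t)\big)\,\Big|\,s^0=s\Big],
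\]
and let $v^*(s,\lambda,z)$ be the optimal value over all single-arm policies. These values lie in an interval of length $W=(2R_{\max}+\lmax c_{\max})/(1-\beta)$. The \emph{regret} of the network is $\Delta=v^*-v\ge0$.

Fix starting states $s_1,\dots,s_N$. An \emph{instance} $Z=(z_1,\dots,z_N)$ has i.i.d.\ features with law $\mu^*$. For a budget $B$, put $\alpha=B/(N(1-\beta))$ and
\[
V(\theta,\lambda,Z)=\alpha\lambda+\frac1N\sum_{j=1}^N v(s_j,\theta,\lambda,z_j),\qquad J(\theta,Z)=\inf_\lambda V(\theta,\lambda,Z).
\]
Define $V^*$ and $J^*$ from $v^*$ in the same way. The learner receives independent instances $Z_i=(z_{i1},\dots,z_{iN})$, $i\le n$, and outputs $\hat\theta\in\Theta$. We write $M=nN$ and assume that all functions below are measurable.

{\bf The quantity to be bounded is the generalization error}
\[
\Err(\theta)=\bE_Z\big[J^*(Z)-J(\theta,Z)\big].
\]
Zhao et al.\ prove $\bE\,\Err(\hat\theta)=\tilde O(1/\sqrt{nN})$ under four assumptions:
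\begin{enumerate}
\item[(Z1)] $\hat\theta$ is optimal on each training instance at each $\lambda$.
\item[(Z2)] Some $\theta^*\in\Theta$ is optimal on all instances at all $\lambda$.
\item[(Z3)] $\Theta$ is the Euclidean ball of radius $D$ in $\mathbb R^d$.
\item[(Z4)] For all starting states and instances, $V$ is $L$-Lipschitz in $\theta$ and in $\lambda$.
\end{enumerate}
Our standing assumption is weaker.

\begin{assumption}\label{a:reg}
$\Theta$ is a subset of the ball of radius $D$ in $\mathbb R^d$, the regret $\Delta$ is $L$-Lipschitz in $\theta$, and $\Delta\le H$.
\end{assumption}

Applying (Z4) to $N$ copies of one arm shows that (Z2)--(Z4) imply Assumption~\ref{a:reg} with $H=\min\{W,2LD\}$. It also shows that $\Delta$ is then $2L$-Lipschitz in $\lambda$. Since $\Delta\ge0$, (Z1) says that the regret vanishes on every training arm.

\section{Generalization Guarantees for RMABs}
We outline the ideas and then state the results. All proofs are in the appendices.

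\subsection{Key Ideas}
{\bf Counting arms instead of instances:} The infimum over $\lambda$ couples the arms of an instance. Let $\ell_\theta(s,z)=\sup_\lambda\Delta(s,\theta,\lambda,z)$. Since $J^*-J\le\sup_\lambda(V^*-V)$,
\begin{equation}\label{eq:reduce}
\Err(\theta)\le\Reg(\theta):=\frac1N\sum_{j=1}^N\bE_{z\sim\mu^*}\,\ell_\theta(s_j,z).
\end{equation}
The right side is the mean of a nonnegative loss, of which training supplies $nN$ independent samples.

{\bf One resolution for each level of regret:} A single fine net of $\Theta$ would cost a factor $\log(nN)$. To count the arms with regret above $t$, a net at scale $t$ suffices. Integrating over $t$ removes the logarithm.

{\bf Large regrets are easy to detect:} A regret of size $t$ at one multiplier persists on an interval of length proportional to $t$. A random multiplier therefore finds a mistake with probability proportional to the harm it can do.

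\subsection{The Optimal Rate of Multi-arm Generalization}
Define
\[
\Gamma=H\Big[1+d+d\ln\Big(1+\frac{4LD}{H}\Big)\Big].
\]

\begin{proposition}\label{p:main}
Let $\epsilon\ge0$, and assume that:
\begin{enumerate}
\item Assumption~\ref{a:reg} holds;
\item $\Delta(s_j,\hat\theta,\lambda,z_{ij})\le\epsilon$ for all $i,j$ and all $\lambda$.
\end{enumerate}
Then
\[
\bE\,\Err(\hat\theta)\le\bE\,\Reg(\hat\theta)\le\epsilon+\frac{\Gamma}{nN}.
\]
Moreover, $\Reg(\hat\theta)\le\epsilon+(\Gamma+H\ln(1/\delta))/(nN)$ with probability at least $1-\delta$.
\end{proposition}

In particular, (Z1)--(Z4) give
\[
\bE\big[\inf_\lambda V(\hat\theta,\lambda,Z)\big]\ \ge\ \bE\big[\inf_\lambda V(\theta^*,\lambda,Z)\big]-\frac{\Gamma}{nN}.
\]
Error $\gamma$ thus needs $O(1/\gamma)$ training arms, compared with $\tilde O(1/\gamma^2)$ in \cite{zhao}. The tolerance $\epsilon$ covers softmax policies and approximate solvers.

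For the lower bounds, call a problem (arm MDPs, feature law, budget and parametrized policy class) \emph{admissible} if it satisfies (Z2)--(Z4) and $\Delta\le H$.

\begin{proposition}\label{p:lower}
Fix $d\ge1$, positive $D,L,\lmax$, and $0<H\le2LD$.
\begin{enumerate}
\item Let a learner see the features and full MDPs of the training arms and output any policy of $(s,\lambda,z)$, in the class or not. For all $n,N$ there is an admissible problem on which its expected error is at least
\[
\frac1{350}\min\Big\{H,\frac{\Gamma}{nN}\Big\}.
\]
\item Suppose $K=\lceil(LD/H)^d\rceil-1\ge3$. For all $n,N$ there are an admissible problem and a learner satisfying (Z1) such that
\[
\liminf_{nN\to\infty}\ nN\,\bE\,\Err(\hat\theta)\ \ge\ H(1-1/K)(\ln K-\ln\ln K).
\]
\end{enumerate}
\end{proposition}

Since $\Err\le H$ on $\Theta$, part 1 shows that the minimax error is $\min\{H,\Gamma/(nN)\}$ up to a universal factor. The right side in part 2 is $(1-o(1))\Gamma$ as $LD/H\to\infty$. Hence Proposition~\ref{p:main} becomes false if $\Gamma$ is multiplied by any universal constant below one.

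\subsection{A $\lambda$-sampling Rule}
Condition 2 of Proposition~\ref{p:main}, like (Z1), concerns infinitely many MDPs for each arm. We now replace them by $m$ MDPs. For every training arm, independently of everything else, draw $u_{ij}$ uniformly from $[0,1)$. Train that arm only on the grid $\Lambda(u_{ij})$, where
\[
\Lambda(u)=\big\{(k+u)\lmax/m:\ k=0,\dots,m-1\big\}.
\]
For $m=1$, each arm receives one uniform multiplier.

\begin{proposition}\label{p:grid}
Let $\epsilon\ge0$ and $m\ge1$, and assume that:
\begin{enumerate}
\item Assumption~\ref{a:reg} holds and $\Delta$ is $2L$-Lipschitz in $\lambda$;
\item $\Delta(s_j,\hat\theta,\lambda,z_{ij})\le\epsilon$ for all $i,j$ and all $\lambda\in\Lambda(u_{ij})$.
\end{enumerate}
Then
\[
\bE\,\Err(\hat\theta)\le\bE\,\Reg(\hat\theta)\le\epsilon+\frac{\Gamma+\Gamma_m}{nN},\qquad
\Gamma_m=\frac{2L\lmax}{m}\Big[2+d\ln\Big(1+\frac{2DmnN}{\lmax}\Big)\Big].
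\]
With probability at least $1-\delta$, $\Reg(\hat\theta)$ exceeds this bound by at most $(H+2L\lmax/m)\ln(1/\delta)/(nN)$.
\end{proposition}

Solving one single-arm MDP per training arm therefore gives error $O(\log(nN)/(nN))$. With $m$ of order $\log(nN)$, the rate $1/(nN)$ returns. The next result limits every other way of choosing multipliers.

\begin{proposition}\label{p:gridlower}
Fix $d\ge2$ and positive $D,L,H,\lmax$. For every sufficiently large integer $Q$:
\begin{enumerate}
\item There is an admissible problem in which, for any $Q$ pairs $(z,\lambda)$, some $\theta$ has zero regret on all the pairs and
\[
\Err(\theta)\ge\frac{L\lmax\, d\ln Q}{64\,Q}.
\]
\item There is an admissible problem in which, for any $Q$ multipliers, some $\theta$ has zero regret on all arms at those multipliers and
\[
\Err(\theta)\ge\frac{L\lmax}{2(Q+1)}.
\]
\end{enumerate}
Both statements hold for every $N$.
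\end{proposition}

Take $Q=mnN$ in part 1 and combine it with Proposition~\ref{p:lower}. For $d\ge2$, $H\le2LD$, $\epsilon=0$ and large $nN$, both terms of Proposition~\ref{p:grid} are then optimal up to universal factors. The pairs are arbitrary, so this includes adaptive rules.

Part 2 with $Q=n$ covers the schedule of \cite{zhao}, where all arms of an instance use the same multiplier. \emph{Optimality at the visited multipliers then guarantees no gain from larger $N$, while independent multipliers give almost the full gain from the same number of single-arm problems.}

\subsection{Handling Imperfect Training}
The next bound needs neither (Z1) nor (Z2).

\begin{proposition}\label{p:avg}
Under Assumption~\ref{a:reg}, let $\hat\theta$ be the output of any learner, and let $\bar\epsilon=\bE\,\frac1{nN}\sum_{i,j}\ell_{\hat\theta}(s_j,z_{ij})$. Then
\[
\bE\,\Err(\hat\theta)\le\bE\,\Reg(\hat\theta)\le\Big(\sqrt{\bar\epsilon}+\sqrt{\frac{6\Gamma}{nN}}\Big)^2 .
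\]
\end{proposition}

If $\hat\theta$ minimizes the average training regret, then $\bar\epsilon\le\inf_\theta\Reg(\theta)$. The $1/\sqrt{nN}$ term is thus weighted by the square root of the approximation error of the class.

The proof in \cite{zhao} uses (Z1) only through its consequence that $\hat\theta$ attains the optimal Lagrangian value on the training instances. This weaker property has a rate of its own.

\begin{proposition}\label{p:value}
Consider learners with $J(\hat\theta,Z_i)=J^*(Z_i)$ for all $i\le n$.
\begin{enumerate}
\item Under Assumption~\ref{a:reg}, every such learner satisfies
\[
\bE\,\Err(\hat\theta)\le\frac{2W}{n\sqrt N}\Big[2+\big(1+\sqrt{\ln n}\big)\Big(1+d\ln\Big(1+\frac{2LDn\sqrt N}{W}\Big)\Big)\Big].
\]
\item If $N\ge256\ln(2n+2)$, there are an admissible problem with $d=D=L=H=\lmax=1$ and $W=5$, and such a learner, for which
\[
\bE\,\Err(\hat\theta)\ge\frac1{512\,(n+1)\sqrt{N\ln(2n+2)}}.
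\]
\end{enumerate}
\end{proposition}

For smaller $N$, Proposition~\ref{p:lower} gives a lower bound of at least this order. So even this weak form of training beats the earlier rate by a factor $\sqrt n$, up to logarithms.

\subsection{Inference with Opt-in and Opt-out}
The generalization theorem of \cite{zhao} excludes opt-in decisions, but bounds on $\Reg$ cover them. On a new instance, let an opt-in vector $\xi\in\{0,1\}^N$ and a multiplier $\lambda$ be chosen by any rule that may inspect the features, such as a $\lambda$-network. Since $\xi_j\Delta\le\ell_\theta$,
\[
\bE\,\frac1N\sum_j\xi_j\,\Delta(s_j,\theta,\lambda,z_j)\le\Reg(\theta).
\]
Also, $\Reg$ does not involve $B$. Propositions~\ref{p:main}, \ref{p:grid} and \ref{p:avg} therefore hold for all test budgets at once.

\section{Conclusion}
Multi-arm generalization occurs at the optimal rate $1/(nN)$, and one random multiplier per arm is enough to reach it up to a logarithm. As in \cite{zhao}, our guarantees concern the Lagrangian value. They do not address the convergence of PPO or the loss from enforcing the budget at every step. The lower bounds are worst-case over Lipschitz policy classes, so a particular architecture may do better.

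\appendix

\section{Proofs of the Fast Rates}
We use two standard volume bounds \cite[Section 4.2]{vershynin}. Every subset of the ball of radius $D$ in $\mathbb R^d$ contains an $r$-net of itself with at most $(1+2D/r)^d$ points. The full ball contains at least $(D/r)^d$ points at pairwise distance at least $r$; we call such points $r$-separated. Put
\[
\kappa(t)=d\ln(1+4LD/t),
\]
so that $\Theta$ has a $t/(2L)$-net of size at most $e^{\kappa(t)}$. For $a>0$,
\[
\int_0^H\ln(1+a/t)\,dt=H\ln(1+a/H)+a\ln(1+H/a)\le H\ln(1+a/H)+H.
\]
Hence
\begin{equation}\label{eq:integral}
\int_0^H(1+\kappa(t))\,dt\le\Gamma .
\end{equation}

\begin{lemma}\label{l:level}
Let $X_1,\dots,X_T$ be independent, and let $P$ be the average of their laws. Let $f_\theta(x)$ be $L$-Lipschitz in $\theta\in\Theta$ for each $x$, and suppose $f_{\hat\theta}(X_i)\le\epsilon$ for all $i$. For $t>0$ define
\[
U_t=-\ln\big(1-P\{x:f_{\hat\theta}(x)>\epsilon+t\}\big).
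\]
Then $\bP(TU_t>\kappa(t)+y)\le e^{-y}$ for all $y\ge0$. In particular, $\bE U_t\le(1+\kappa(t))/T$.
\end{lemma}

\begin{proof}
Fix a $t/(2L)$-net of size at most $e^{\kappa(t)}$. For each net point $\theta'$, let $A_{\theta'}=\{f_{\theta'}>\epsilon+t/2\}$. If $\theta'$ is nearest to $\hat\theta$, then $A_{\theta'}$ contains $\{f_{\hat\theta}>\epsilon+t\}$ and contains no $X_i$. So on the event in question, the sample misses some $A_{\theta'}$ with $(1-P(A_{\theta'}))^T<e^{-\kappa(t)-y}$.

By independence and the AM--GM inequality, a fixed set $A$ is missed with probability at most $(1-P(A))^T$. A union bound over the net gives the tail bound, and integrating it gives the bound on the mean.
\end{proof}

\begin{lemma}\label{l:grid}
Let $\phi:[0,\lmax]\to[0,H]$ be $2L$-Lipschitz and let $w=2L\lmax/m$. Let $f=\max_{\lambda\in\Lambda(u)}\phi(\lambda)$, with $u$ uniform on $[0,1)$. For $\epsilon\ge0$ and $\eta>0$,
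\[
\max\phi\le\epsilon+\eta+w\,\bP(f>\epsilon+\eta)+\int_0^H\bP(f>\epsilon+t)\,dt .
\]
\end{lemma}

\begin{proof}
Let $x=\max\phi-\epsilon-\eta$, which we may assume is positive. Let $\lambda_0$ maximize $\phi$, let $\rho=\lmax/m$ be the grid spacing, and let $r=\min\{x,w\}/(2L)\le\rho$.

The multipliers at distance less than $r$ from $\lambda_0$ form an interval of length at least $r$, on which $\phi>\epsilon+\eta$. The grid meets this interval with probability at least $r/\rho$. Hence $w\,\bP(f>\epsilon+\eta)\ge\min\{x,w\}$.

Some grid point always lies within $\rho$ of $\lambda_0$, so $f\ge\max\phi-w$. The integral equals $\bE(f-\epsilon)_+$ and is therefore at least $(x-w)_+$. These two lower bounds add up to $x$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{p:main} and~\ref{p:grid}]
For Proposition~\ref{p:main}, take the $M$ independent samples $X_{ij}=(s_j,z_{ij})$ and the functions $f_\theta=\ell_\theta$. Set $w=\eta=\Gamma_m=0$.

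For Proposition~\ref{p:grid}, take $X_{ij}=(s_j,z_{ij},u_{ij})$ and $f_\theta(s,z,u)=\max_{\lambda\in\Lambda(u)}\Delta(s,\theta,\lambda,z)$. Set $w=2L\lmax/m$ and $\eta=w/M$, so that $M\eta+w(1+\kappa(\eta))=\Gamma_m$.

In both cases $f_\theta$ is a supremum of functions that are $L$-Lipschitz in $\theta$, so Lemma~\ref{l:level} applies with $T=M$. Let $\nu$ be Lebesgue measure on $(0,H]$ plus, when $w>0$, an atom of mass $w$ at $\eta$. For every $\theta$,
\[
\Reg(\theta)\le\epsilon+\eta+\int P\{f_\theta>\epsilon+t\}\,\nu(dt).
\]
In the first case this is the tail formula for the mean. In the second it is Lemma~\ref{l:grid} for $\phi=\Delta(s_j,\theta,\cdot,z)$, averaged over $j$ and $z$.

Let $Y_t=(MU_t-\kappa(t))_+$ and $\bar Y=\frac1{H+w}\int Y_t\,\nu(dt)$. Then
\[
P\{f_{\hat\theta}>\epsilon+t\}\le U_t\le\frac{(1+\kappa(t))+(Y_t-1)}{M}.
\]
Integrating and using \eqref{eq:integral} gives
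\[
\Reg(\hat\theta)\le\epsilon+\frac{\Gamma+\Gamma_m+(H+w)(\bar Y-1)}{M}.
\]
By Lemma~\ref{l:level}, $\bE(Y_t-y)_+\le e^{-y}$ for all $t>0$ and $y\ge0$. By Jensen's inequality, $\bE(\bar Y-y)_+\le e^{-y}$ as well. Taking $y=0$ gives $\bE\bar Y\le1$, which proves the bounds in expectation. Markov's inequality gives $\bP(\bar Y>1+y)\le e^{-y}$, and $y=\ln(1/\delta)$ proves the high-probability bounds.
\end{proof}

\noindent\emph{Remark.} Suppose (Z4) is granted only for the one vector $(s_1,\dots,s_N)$. Restrict $\Theta$ to the weights that are optimal at all $\lambda$ on at least one instance; by (Z1) these include $\hat\theta$. For two such weights $\theta,\theta'$, take an instance on which $\theta'$ is optimal and change its $j$th feature to $z$. The other arms have zero regret under $\theta'$, so (Z4) gives
\[
\Delta(s_j,\theta,\lambda,z)-\Delta(s_j,\theta',\lambda,z)\le NL\|\theta-\theta'\|.
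\]
Proposition~\ref{p:main} then applies with $NL$ in place of $L$, and still gives $O(\log(2N)/(nN))$.

\section{Proofs of the Lower Bounds}\label{app:lower}
All constructions use the following arm, which has a parameter $h>0$. Let $\beta=1/2$. The arm starts in a state of reward $0$ and then moves to one of two absorbing states: a good state of reward $h$, or a bad state of reward $0$. There is a free passive action, and there are two active actions $a_0,a_1$ of cost $c=\min\{L,h/(2\lmax)\}$. One active action is \emph{correct} and leads to the good state. The other two actions lead to the bad state.

At the start, $v^*=h-c\lambda$. The wrong active action has regret $h$, and the passive action has regret $h-c\lambda\ge h/2$.

Our policy classes play an active action at the start and the passive action afterwards. If the wrong action has probability $q(\theta,\lambda,z)$, then $\Delta=hq$. Thus, when $a_0$ is correct for all arms, any function with values in $[0,h]$ is the regret of such a class.

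Unless stated otherwise we take $B=cN/2$, so that $\alpha=c$ and $V^*\equiv h$. Then
\begin{equation}\label{eq:flat}
\Err(\theta)=\bE_Z\sup_\lambda\frac1N\sum_j\Delta(\theta,\lambda,z_j),
\end{equation}
where the common starting state is omitted. This identity also holds for policies outside the class. Condition (Z4) holds whenever $\Delta$ is $L$-Lipschitz in $\theta$ and in $\lambda$, since an arm started in an absorbing state contributes slope $\alpha\le L$.

\begin{proof}[Proof of Proposition~\ref{p:lower}]
\emph{Part 1.} Let $h=H/4$, $x=LD/h\ge2$ and $k=\lfloor d\log_2x\rfloor\ge1$. Choose $(h/L)$-separated weights $\theta_\sigma$ indexed by $\sigma\in\{0,1\}^k$. Features $1,\dots,k$ each have probability $p=1/\max\{k,M+1\}$, and feature $0$ has the remaining probability.

On feature $0$, action $a_0$ is correct and all networks play it. On feature $z\ge1$, the network plays $a_1$ with probability
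\[
\max_{\sigma:\,\sigma_z=1}\big(1-L\|\theta-\theta_\sigma\|/h\big)_+ ,
\]
and otherwise plays $a_0$. This probability is $(L/h)$-Lipschitz in $\theta$ and equals $\sigma_z$ at $\theta_\sigma$. In problem $\sigma$, the correct action on $z$ is $a_{\sigma_z}$. Each problem is admissible, with $\theta^*=\theta_\sigma$.

Draw $\sigma$ uniformly. A feature $z\ge1$ is absent from training with probability $(1-p)^M\ge1/e$. In that case $\sigma_z$ is a fair coin given the data, so every first action has expected regret at least $h/2$. Evaluating \eqref{eq:flat} at $\lambda=0$, the expected error averaged over $\sigma$ is at least
\[
\frac{hkp}{2e}=\frac H{8e}\min\Big\{1,\frac k{M+1}\Big\}.
\]
Since $x\ge2$, we have $\Gamma/H=1+d+d\ln(1+x)\le4d\log_2x\le8k$. Also $M+1\le2M$. So some $\sigma$ gives error at least $\min\{H,\Gamma/M\}/(128e)$, and $128e<350$.

\emph{Part 2.} Let $h=H$ and choose $(H/L)$-separated weights $\theta_0,\dots,\theta_K$. A feature is a vector of $K$ independent Bernoulli$(p)$ bits $z(1),\dots,z(K)$, where $(1-p)^M=(\ln K)/K$. Set
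\[
\Delta(\theta,\lambda,z)=\max_{1\le k\le K}z(k)\,\big(H-L\|\theta-\theta_k\|\big)_+ .
\]
The problem is admissible with $\theta^*=\theta_0$. For $k\ge1$, the regret of $\theta_k$ is $Hz(k)$, so $\Err(\theta_k)=Hp$.

The events that $\theta_k$ satisfies (Z1), for $k=1,\dots,K$, are independent and have probability $(\ln K)/K$ each. With probability at least $1-1/K$, one of them occurs. The learner then outputs such a $\theta_k$, and otherwise outputs $\theta_0$. Its expected error is at least $(1-1/K)Hp$, and $Mp\to\ln K-\ln\ln K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gridlower}]
For positive integers $k,b$, put $r=L\lmax/(2b)$, and suppose that
\begin{equation}\label{eq:room}
r\le H\qquad\text{and}\qquad b\,2^k\le(2Db/\lmax)^d .
\end{equation}
Let $h=H$ and let features be uniform on $\{1,\dots,k\}$. Split $[0,\lmax]$ into $b$ equal intervals with midpoints $\lambda_1,\dots,\lambda_b$. By \eqref{eq:room}, there are $(r/L)$-separated weights $\theta_{l,S}$ indexed by $l\le b$ and $S\subseteq\{1,\dots,k\}$. Set
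\[
\Delta(\theta,\lambda,z)=\max_{(l,S):\,z\in S}\big(r-L\|\theta-\theta_{l,S}\|-L|\lambda-\lambda_l|\big)_+ .
\]
The regret of $\theta_{l,S}$ is $\mathbf 1\{z\in S\}(r-L|\lambda-\lambda_l|)_+$. It vanishes unless $z\in S$ and $\lambda$ is in the interior of interval $l$. The problem is admissible with $\theta^*=\theta_{1,\emptyset}$, and \eqref{eq:flat} gives $\Err(\theta_{l,S})=r|S|/k$.

\emph{Part 1.} Take $k=\lceil\frac d4\log_2Q\rceil$ and $b=\lceil2Q/k\rceil$. Then $2^k\le2Q^{d/4}$, while $b^{d-1}=Q^{d-1-o(1)}$ and $d-1>d/4$. So for large $Q$, \eqref{eq:room} holds and $b\le4Q/k$.

Given $Q$ pairs, some interval $l$ contains in its interior the multipliers of at most $Q/b\le k/2$ of them. Let $S$ be the set of features that occur in none of those pairs, so that $|S|\ge k/2$. Then $\theta_{l,S}$ has zero regret on all $Q$ pairs, and
\[
\Err(\theta_{l,S})\ge\frac r2\ge\frac{L\lmax k}{16Q}\ge\frac{L\lmax\,d\ln Q}{64Q}.
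\]

\emph{Part 2.} Take $k=1$ and $b=Q+1$. Since $d\ge2$, \eqref{eq:room} holds for large $Q$. Some interval $l$ has none of the $Q$ multipliers in its interior. Then $\theta_{l,\{1\}}$ has zero regret at all of them and has error $r$.
\end{proof}

\section{Proofs for Imperfect Training}
\begin{proof}[Proof of Proposition~\ref{p:avg}]
Let $P$ be the average law of the $M$ samples $(s_j,z_{ij})$, and let $\hat P$ be their empirical law. Write $Pg$ for the mean of $g$ under $P$, so that $P\ell_\theta=\Reg(\theta)$. Fix $\gamma>0$ and let $\psi=1-e^{-\gamma}$.

If $0\le g\le r$, convexity gives $e^{-\gamma g/r}\le1-\psi g/r$. By independence, $\bE\exp\big(\frac Mr(\psi Pg-\gamma\hat Pg)\big)\le1$. For a finite family $\mathcal G$ of such functions, Jensen's inequality yields
\begin{equation}\label{eq:max}
\bE\max_{g\in\mathcal G}\,(\psi Pg-\gamma\hat Pg)\le\frac{r\ln|\mathcal G|}{M}.
\end{equation}

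Let $r_k=2^{-k}H$. For $k\ge1$, fix an $r_k/(2L)$-net of size at most $e^{\kappa(r_k)}$, and let $\pi_k\theta$ be its nearest point to $\theta$. Define $F_0^\theta=0$ and
\[
F_k^\theta=\max\big\{F_{k-1}^\theta,\ \ell_{\pi_k\theta}-r_k/2\big\}.
\]
Then $\ell_\theta-r_k\le F_k^\theta\le\ell_\theta$ for all $k\ge0$. Hence $\ell_\theta=\sum_{k\ge1}(F^\theta_k-F^\theta_{k-1})$, and the $k$th increment takes values in $[0,r_{k-1}]$. That increment depends on $\theta$ only through $\pi_1\theta,\dots,\pi_k\theta$. Applying \eqref{eq:max} at each level gives
\[
M\,\bE\sup_\theta\,(\psi P\ell_\theta-\gamma\hat P\ell_\theta)\le\sum_{k\ge1}r_{k-1}\sum_{i=1}^k\kappa(r_i)
=4H\sum_{i\ge1}2^{-i}\kappa(r_i).
\]
Since $\kappa(r_i)\le\kappa(H)+id\ln2$, the right side is at most $4H(\kappa(H)+2d\ln2)\le6\Gamma$. Finally, $1/\psi\le1+1/\gamma$, so
\[
\bE\,\Reg(\hat\theta)\le(1+\gamma)\bar\epsilon+(1+1/\gamma)\frac{6\Gamma}{M}.
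\]
Taking the infimum over $\gamma>0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:value}]
\emph{Part 1.} Let $g_\theta(Z)=J^*(Z)-J(\theta,Z)\ge0$. This function is $L$-Lipschitz in $\theta$, and changing one feature changes it by at most $2W/N$. Put $\sigma=2W/\sqrt N$. McDiarmid's inequality \cite{mcdiarmid} says that, for $y\ge0$, each of the events $g_\theta-\bE g_\theta\ge y$ and $g_\theta-\bE g_\theta\le-y$ has probability at most $e^{-2y^2/\sigma^2}$.

For $\eta,t>0$, the numbers $(\bE g_\theta-\eta)_+$ and $(\eta+t-\bE g_\theta)_+$ sum to at least $t$, so their squares sum to at least $t^2/2$. Therefore
\begin{equation}\label{eq:product}
\bP_Z(g_\theta\le\eta)\ \bP_Z(g_\theta\ge\eta+t)\le e^{-t^2/\sigma^2}.
\end{equation}

Set $\eta=\sigma/n$. Apply Lemma~\ref{l:level} to the $n$ training instances, with $f_\theta=g_\theta$ and $\epsilon=0$, and write $U=U_\eta$. Then $\bP_Z(g_{\hat\theta}\le\eta)=e^{-U}$ and $\bE U\le(1+\kappa(\eta))/n$.

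Let $p=1-e^{-U}$ and $t_1=\sigma\sqrt{U+\ln n}$. We bound $\bP_Z(g_{\hat\theta}>\eta+t)$ by $p$ for $t\le t_1$, and by \eqref{eq:product} for $t>t_1$. This gives
\[
\Err(\hat\theta)\le\eta+pt_1+\int_{t_1}^\infty e^{U-t^2/\sigma^2}dt .
\]
The integral is at most $e^{U-t_1^2/\sigma^2}\int_0^\infty e^{-y^2/\sigma^2}dy\le\sigma/n$. Since $p\le\min\{U,\sqrt U\}$, we also have $pt_1\le\sigma U(1+\sqrt{\ln n})$. Taking expectations,
\[
\bE\,\Err(\hat\theta)\le\frac\sigma n\Big[2+(1+\sqrt{\ln n})\big(1+\kappa(\sigma/n)\big)\Big],
\]
which is the stated bound.

\emph{Part 2.} Use the arm of Appendix~\ref{app:lower} with $h=1$ and $c=1/2$, but take $B=N/2$, so that $\alpha=1$. Let $\Theta=[-1,1]$, let $z$ be a fair bit, and set $\Delta(\theta,\lambda,z)=|\theta|\lambda z$. If an instance has $X$ features equal to one, then
\[
V(\theta,\lambda,Z)=1+\lambda\Big(\frac12-\frac{|\theta|X}{N}\Big),\qquad J^*(Z)-J(\theta,Z)=\Big(\frac{|\theta|X}{N}-\frac12\Big)_+ .
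\]
The problem is admissible with $\theta^*=0$.

Let $X_1,\dots,X_n$ be the counts of the training instances and $X_0$ that of the test instance. They are i.i.d.\ Binomial$(N,1/2)$. Put $\tau=\max\{N/2,X_1,\dots,X_n\}$ and $\hat\theta=N/(2\tau)$. This learner matches every training value, and
\[
\bE\,\Err(\hat\theta)=\bE\,\frac{(X_0-\tau)_+}{2\tau}\ge\frac{\bE(X_0-\tau)_+}{2N}.
\]

Let $y=\sqrt{N\ln(2n+2)}\le N/16$ and $j=\lfloor N/(16y)\rfloor$. Then $1\le j\le y$ and $j\ge N/(32y)$. Write $p_l=\bP(X_0=l)$. For integers $l\ge0$ with $l+1\le N/2+2y$,
\[
\frac{p_{l+1}}{p_l}=\frac{N-l}{l+1}\ge\frac{N/2-2y}{N/2+2y}\ge1-\frac{8y}N .
\]
Hence $p_{l+j}\ge(1-8yj/N)\,p_l\ge p_l/2$ whenever $l\le N/2+y$.

The largest of $X_0,\dots,X_n$ is at least $N/2$ with probability at least $1/2$. By symmetry, $\bP(X_0\ge\tau)\ge1/(2n+2)$. Hoeffding's inequality gives $\bP(X_0>N/2+y)\le e^{-2y^2/N}=(2n+2)^{-2}$. Since $X_0$ is independent of $\tau$,
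\[
\bP(X_0\ge\tau+j)\ge\tfrac12\,\bP(\tau\le X_0\le N/2+y)\ge\frac1{8(n+1)} .
\]
Therefore
\[
\bE\,\Err(\hat\theta)\ge\frac{j}{16N(n+1)}\ge\frac1{512(n+1)y}. \qedhere
\]
\end{proof}

\end{document}
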